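\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=0.9in]{geometry}
\usepackage[tiny]{titlesec}
\usepackage{hyperref}
\setlist[enumerate,1]{label=(\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bS}{\mathbf S}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\large\bf Gluing rules for attractors in strongly inhibited threshold-linear networks}\\[6pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Londo\~no \'Alvarez proved that the fixed points of a low-rank gluing of inhibition-dominated threshold-linear networks (TLNs) are assembled from fixed points of the modules. Her simulations suggest that attractors compose too. We prove gluing rules for attractors under strong inhibition, $W\approx-KB$ with $K$ large, allowing the coupling between modules to be as strong as the coupling within them. The local attractors are those of a module's $K\to\infty$ limit, which is best-response dynamics. They need not be fixed points or periodic orbits. In every low-rank gluing, a strongly inhibited module tracks its own limit dynamics, up to amplitude and a change of clock, whenever its activity exceeds a constant times $K^{-2}$. This order is sharp. For rank-1 gluings we give a survival rule: dying attractors fuse, one from each module, and surviving attractors persist alone. For cyclic gluings with strictly ordered weights, every choice of local attractors gives a global attractor, and in the limit the basins compose as well. With enough backward inhibition the modules fire in sequence, and winner-take-all modules yield exponentially many stable limit cycles. Among generalized combinatorial TLNs (gCTLNs) with large $\delta$, clique and disjoint unions of arbitrary graphs obey these rules. In contrast, for every $N\ge4$ we exhibit a cyclic union of $N$ components that lacks an attractor predicted by its fixed points.

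\medskip\noindent\textbf{Relevance to life sciences.} In this model, input that is uniform across a strongly inhibited circuit sets the strength and timing of the circuit's activity but preserves its pattern. A motif can therefore be reused inside a larger behavior. A long enough silence can erase the choice of motif.

\medskip\noindent\textbf{Mathematical content.} The proofs combine an a priori inequality for inhibitory TLNs with an exact decomposition of best-response dynamics. At finite $K$ we locate attractors up to a small error. We prove that they are single periodic orbits only in the winner-take-all case.
\end{abstract}

\section{Introduction}

A modular network is useful for compositional computation if the activity patterns of its parts remain available after the parts are connected. For threshold-linear networks (TLNs), this question has mainly been studied through fixed points. Curto, Geneson and Morrison \cite{CGM} and Parmelee et al.\ \cite{PLCM} found gluing rules for the fixed points of graph-based networks. Londo\~no \'Alvarez \cite{LA} identified the structure behind these rules, which she called a \emph{low-rank gluing}, and extended them to modules with arbitrary internal weights.

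The patterns of interest, however, are attractors, such as gaits, sequences and fused rhythms. The fixed points associated with them are typically unstable, and the link between the two is a heuristic supported by simulation \cite{PMMC,MDIC}. The first open question in \cite{LA} is to prove that the composite trajectories seen there are attractors. The second includes robustness to perturbations of the low-rank structure.

Earlier rigorous results do not reach these questions. Bel et al.\ \cite{Bel} established periodic solutions in three-neuron networks, and Lienkaemper \cite{Lie} excluded dynamic attractors for acyclic graphs. Geneson \cite{Gen} showed that the stable fixed points of nondegenerate combinatorial TLNs are exactly the target-free cliques under strong inhibition, but not in general. Kalies and Wehbe \cite{KW} proved that attractors compose in products of flows and in fast--slow skew products. In a gluing, the coupling is strong and reciprocal, and all neurons have the same time constant.

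Here we answer both questions under strong inhibition. The idea is that a strongly inhibited module has almost no intrinsic speed. The rest of the network can pause it, hurry it and rescale it, but the order of its states does not change. This gives attractor versions of the gluing rules of \cite{LA}, with no assumption on the geometry of the local attractors. It also identifies how composition can fail: a module can lose its state if its activity falls too low. We show that this happens in some graph-based cyclic unions, so their fixed point rule does not always carry over to attractors.

\paragraph{Roadmap.} Section~\ref{sec:setup} defines attractor compositionality, and Section~\ref{sec:main} states the three main theorems. Sections~\ref{sec:graphs} and~\ref{sec:clione} treat graph-based networks and a sensory circuit. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:disc} discusses their scope.

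\medskip
\noindent\rule{\textwidth}{1pt}
\textbf{Box 1. Context on the mathematical methods}

\smallskip
In best-response dynamics, a population moves toward whichever strategies currently do best \cite{GM}. Here the strategies are neurons, and the best neurons are the least inhibited ones. Ties make the dynamics a differential inclusion, so one initial state may have several solutions. Its periodic orbits include the Shapley polygons studied by Gaunersdorfer and Hofbauer \cite{GH}. Our cyclic gluings reduce to such polygons when each module is a single neuron.

\smallskip\noindent\textbf{Further reading.} Attractors of inclusions and their persistence under perturbation are treated by Bena\"im, Hofbauer and Sorin \cite{BHS05,BHS12}. Lemmas~\ref{lem:compact} and~\ref{lem:attr} below are standard facts from that theory, proved here for completeness. Retnaraj et al.\ \cite{Ret} use a different discontinuous limit, for saturating threshold networks, to study global stability.

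\noindent\rule{\textwidth}{1pt}

\section{Results}

A TLN $(W,\theta)$, with $\theta>0$, is the system
\begin{equation}\label{eq:TLN}
\dot x=-x+[y]_+,\qquad y=Wx+\theta\mathbf 1,\qquad x\in\RR^n_{\ge0}.
\end{equation}
All our networks are \emph{inhibition-dominated}, meaning that $W_{ij}\le0$ for all $i,j$. We allow negative diagonal entries and need no nondegeneracy condition. Neuron $i$ is \emph{on} if $y_i>0$ and \emph{off} otherwise. We write $|x|=\sum_i|x_i|$ and $\|B\|=\max_{i,j}|B_{ij}|$, and $e_i$ is the $i$th unit vector.

\begin{definition}[\cite{LA}]
Let $\tau_1,\dots,\tau_N$ partition the neurons into modules. A matrix $W$ is a \emph{low-rank gluing} of its diagonal blocks $W_1,\dots,W_N$ if $W_{ij}=W_{kj}$ whenever $i,k\in\tau_\ell$ and $j\notin\tau_\ell$. It is a \emph{rank-1 gluing} if $W_{ij}$ depends only on $j$ whenever $i$ and $j$ lie in different modules.
\end{definition}

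\subsection{Attractor compositionality}\label{sec:setup}

Gluing rescales firing rates even at fixed points, so we separate the size of a module's activity from its pattern. The \emph{amplitude}, \emph{profile} and \emph{clock} of module $\ell$ are
\[
m_\ell=|x_{\tau_\ell}|,\qquad \pi_\ell=x_{\tau_\ell}/m_\ell,\qquad s_\ell(t)=t+\log m_\ell(t).
\]
The clock never decreases, and it stops exactly when the whole module is off. The profile of the entire network is $\pi=x/|x|$.

\begin{definition}
Let $B$ be a square matrix and $\Delta$ the probability simplex on its indices. For $\eta\ge0$, put
\[
\BR_\eta(p)=\{q\in\Delta:\ q_i>0\ \Rightarrow\ (Bp)_i\le\textstyle\min_j(Bp)_j+\eta\}.
\]
An \emph{$\eta$-path} is a Lipschitz curve $p(s)$ in $\Delta$ with $p'\in\BR_\eta(p)-p$ almost everywhere. The $0$-paths are the \emph{solutions} of the \emph{limit dynamics} of $B$.
\end{definition}

For $U\subseteq\Delta$, let $\omega(U)$ be the set of limits of points $p_k(s_k)$, where $s_k\to\infty$ and each $p_k$ is a solution starting in $U$. A nonempty set $A$ is an \emph{attractor of $B$} if $A=\omega(U)$ for some compact neighborhood $U$ of $A$. Its \emph{basin} consists of the points from which all solutions converge to $A$. Attractors of a TLN are defined in the same way, so they are compact, invariant and asymptotically stable. Neighborhoods are always relative to the state space.

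A point $z$ is \emph{chain recurrent} if, for all $\xi,L>0$, one can go from $z$ back to $z$ along one or more solution segments of duration at least $L$, with jumps smaller than $\xi$ before and after each segment.

\begin{definition}
A matrix $W\le0$ is a \emph{$\kappa$-realization} of $B\ge0$, of strength $K$, if $K\ge1/\kappa$ and $\|W/K+B\|\le\kappa$.
\end{definition}

Attractors of $B$ give attractors of actual networks.

\begin{proposition}[realization]\label{prop:real}
Let $A$ be an attractor of $B\ge0$, let $\rho>0$, and let $Q$ be a compact set of nonzero states whose profiles lie in the basin of $A$. For small enough $\kappa$, every $\kappa$-realization of $B$ has an attractor $\cA$ that attracts $Q$. On $\cA$ we have $\dist(\pi,A)<\rho$, and neuron $i$ is on only if $(B\pi)_i\le\min_j(B\pi)_j+\rho$.
\end{proposition}

Now let $B$ be a low-rank gluing, and let $A_\ell$ be an attractor of $B_\ell$ for each $\ell$. We call these \emph{local attractors}. An attractor $\bA$ of $B$ is a \emph{composite} of $A_1,\dots,A_N$ if all amplitudes are positive on $\bA$ and $\pi_\ell(\bA)=A_\ell$ for every $\ell$. The \emph{product basin} is
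\[
\cP=\{p\in\Delta:\ m_\ell(p)>0\text{ and }\pi_\ell(p)\text{ is in the basin of }A_\ell,\text{ for all }\ell\}.
\]
We say that $\bA$ \emph{has the product basin} if $\cP$ is exactly the part of its basin where all amplitudes are positive.

\subsection{Main theorems: low-rank gluings}\label{sec:main}

The first theorem is the trajectory version of \cite[Theorem 1]{LA}. Its constant does not depend on the other modules, their number, or the strength of the gluing.

\begin{theorem}[trajectory compositionality]\label{thm:menu}
Fix a square matrix $B\ge0$, an attractor $A$ of $B$, a compact subset $C$ of its basin, and $\rho,L>0$. There is $\kappa>0$ with the following property. Let $(W,\theta)$ be any inhibition-dominated low-rank gluing in which module $\ell$ satisfies $\|W_\ell/K+B\|\le\kappa$ for some $K>0$. Call this module \emph{awake} when $m_\ell\ge\theta/(\kappa K)^2$. Along every trajectory:
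\begin{enumerate}
\item If $1\le t_0<t_1$, the module is awake at $t_1$, and $s_\ell(t_1)-s_\ell(t_0)\le L$, then some solution $P$ of the limit dynamics of $B$ satisfies
\[
|\pi_\ell(t)-P(s_\ell(t))|<\rho\qquad(t_0\le t\le t_1).
\]
\item If the module is awake at all large times, then $\pi_\ell$ eventually stays within $\rho$ of the chain recurrent set of $B$.
\item If it is awake for all $t\ge t_0\ge1$ and $\pi_\ell(t_0)\in C$, then $\pi_\ell$ eventually stays within $\rho$ of $A$.
\end{enumerate}
The order $K^{-2}$ is sharp. For a two-neuron module $W_\ell=-KB$ and some $\mu>0$, part (c) fails for all large $K$ if ``awake'' is replaced by $m_\ell\ge\mu\theta/K^2$.
\end{theorem}

For comparison, an isolated module settles at an amplitude of order at least $\theta/K$. The theorem therefore tolerates suppression by a further factor of order $K$.

Next we determine which combinations occur. Let $B\ge0$ be a rank-1 gluing of $N\ge2$ modules, with $B_{ij}=\gamma_j$ between modules. For a profile $p$ of module $\ell$, set
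\[
h_\ell(p)=\min_{i\in\tau_\ell}(B_\ell p)_i-\sum_{j\in\tau_\ell}\gamma_jp_j .
\]
This is positive when the module inhibits outside neurons less than any of its own. A local attractor \emph{survives} if $h_\ell<0$ on it. It \emph{dies} if every solution starting in it meets $\{h_\ell>0\}$. An attractor consisting of one constant or periodic solution does one or the other, unless the maximum of $h_\ell$ on it is exactly zero.

\begin{theorem}[rank-1 gluings]\label{thm:rank1}
Let $B\ge0$ be a rank-1 gluing.
\begin{enumerate}
\item Dying local attractors $A_1,\dots,A_N$, one from each module, have a composite attractor with the product basin.
\item A surviving local attractor, with all other modules at zero, is an attractor of $B$.
\item Suppose each module has a family of attractors, each dying or surviving, whose basins have dense union. Then every attractor of $B$ meets one of the attractors obtained from these families by (a) or (b).
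\end{enumerate}
\end{theorem}

This is the attractor version of \cite[Theorem 2]{LA}. Unions of several survivors, which do occur among fixed points, are absent from the list.

We call $B\ge0$ a \emph{strict cyclic gluing} if $N\ge3$ and, for each $j\in\tau_\ell$, there are numbers $\alpha_j,\beta_j$ such that
\[
B_{ij}=\alpha_j\ \ (i\in\tau_{\ell+1}),\qquad
\alpha_j<B_{ij}<\beta_j\ \ (i\in\tau_\ell),\qquad
B_{ij}=\beta_j\ \ (\text{all other }i).
\]
Module indices are taken modulo $N$. Any positive matrices can be glued in this way. With $i,j$ ranging over pairs in a common module, put
\[
a_-=\min(B_{ij}-\alpha_j),\qquad a_+=\max(B_{ij}-\alpha_j),\qquad b=\min(\beta_j-B_{ij}).
\]
A \emph{winner} of module $\ell$ is a neuron $i\in\tau_\ell$ with $B_{ii}<B_{ki}$ for all other $k\in\tau_\ell$. Near $e_i$ it is the only least inhibited neuron of its module, so $\{e_i\}$ is a local attractor.

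\begin{theorem}[cyclic gluings]\label{thm:cyclic}
Let $B$ be a strict cyclic gluing, and let $A_1,\dots,A_N$ be any local attractors.
\begin{enumerate}
\item They have a composite attractor with the product basin.
\item If $b>a_+$, they have a composite attractor $\bS$ on which the modules take turns containing the least inhibited neurons, in cyclic order and forever. Its basin contains an open subset of $\cP$ of full measure. For small $\rho$, the realizations of $\bS$ in Proposition~\ref{prop:real} contain no fixed point.
\item If $b>a_+$ and each $A_\ell$ is given by a winner, then for small $\rho$ and $\kappa$ each such realization is a single asymptotically stable periodic orbit. Exactly the $N$ chosen neurons fire on it.
\end{enumerate}
\end{theorem}

Thus $N$ modules with $r$ winners each give $r^N$ stable limit cycles. More generally, applying Proposition~\ref{prop:real} to large compact subsets of the product basins gives the following.

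\begin{corollary}\label{cor:count}
Suppose $B_\ell$ has $r_\ell$ disjoint attractors whose basins cover almost all of its simplex. Let $B$ be a strict cyclic gluing, or a rank-1 gluing in which all these attractors die. Given $\rho>0$, for small $\kappa$ every $\kappa$-realization of $B$ has $r_1\cdots r_N$ disjoint attractors, one with profiles within $\rho$ of each composite. Together they attract all but a fraction $\rho$ of the cube $[0,\theta]^n$.
\end{corollary}

A realization need not itself be a low-rank gluing. These conclusions therefore withstand arbitrary synaptic noise of a fixed small relative size, uniformly in $K$, provided the weights stay nonpositive.

\paragraph{Networks without self-connections.} A strict cyclic gluing has a positive diagonal, whereas the proofs in \cite{LA} assume $W_{ii}=0$. Populations remove this difference. Rescale $B$ so that $B_{ii}<1$, and replace each neuron by $K$ neurons. Give weight $-B_{ij}$ to each connection from population $j$ to population $i$, omitting self-connections. Two rates $x,\tilde x$ in population $i$ have inputs differing by $B_{ii}(x-\tilde x)$, so they converge to each other at rate at least $1-B_{ii}$.

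On the synchronized subspace, the weight matrix is $-KB+\operatorname{diag}(B_{ii})$, a $(1/K)$-realization of $B$. This subspace is invariant and exponentially attracting, so its attractors are attractors of the whole network. The attractors of Theorems~\ref{thm:rank1} and~\ref{thm:cyclic} thus also occur in low-rank gluings with zero diagonal and fixed synaptic weights, once the populations are large.

\subsection{Application to graph-based TLNs}\label{sec:graphs}

A generalized combinatorial TLN (gCTLN) on a directed graph $G$ has $W_{ii}=0$, $W_{ij}=-1+\varepsilon_j$ if $j\to i$, and $W_{ij}=-1-\delta_j$ otherwise. Fix $\varepsilon_j\in(0,1)$ and $d_j>0$, and let
\[
1+\delta_j=Kd_j
\]
with $K$ large. The network is then a $(1/K)$-realization of the matrix $B$ with $B_{ij}=d_j$ if $i\ne j$ and $j\not\to i$, and $B_{ij}=0$ otherwise. Local attractors refer to the diagonal blocks of this matrix. A \emph{clique union} has all edges between different modules, and a \emph{disjoint union} has none. A \emph{cyclic union} has exactly the edges from each module to the next.

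\begin{theorem}[clique and disjoint unions]\label{thm:graphs}
Take arbitrary component graphs, local attractors $A_1,\dots,A_N$, and $\rho>0$.
\begin{enumerate}
\item Let $Q$ be a compact set of nonzero states with profiles in $\cP$. For large $K$, the clique union has an attractor that attracts $Q$ and on which $m_\ell>0$ and $\dist(\pi_\ell,A_\ell)<\rho$ for all $\ell$. Moreover, along every trajectory, each $\pi_\ell$ eventually stays within $\rho$ of the chain recurrent set of $B_\ell$.
\item For each $\ell$ and large $K$, the disjoint union has an attractor on which $\dist(\pi_\ell,A_\ell)<\rho$ and all other modules vanish.
\end{enumerate}
\end{theorem}

Part (a) gives fusion attractors of the kind simulated in \cite{LA}.

\begin{corollary}\label{cor:fusion}
Let each of $N\ge2$ components consist of a directed $3$-cycle and an isolated node. For large $K$, their clique union has $2^N$ disjoint attractors, of which at least $2^N-1$ contain no fixed point.
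\end{corollary}

Cyclic unions of graphs are not strict cyclic gluings, and their attractors can fail to compose.

\begin{theorem}[a missing attractor]\label{thm:fail}
Let $N\ge4$. Let $G$ be the cyclic union of an independent set $\tau_1=\{0,1\}$ and single nodes $2,\dots,N$. Take $\varepsilon_j=\varepsilon\in(0,1)$ for all $j$, $d_0=d>1$, and $d_j=1$ otherwise. For every $\lambda>0$ and all large $K$, every trajectory satisfies
\[
\limsup_{t\to\infty}x_1(t)\le\lambda\theta .
\]
\end{theorem}

In isolation, $\tau_1$ has a stable fixed point with $x_1=\theta$. In the union, $\{1,2,\dots,N\}$ is a minimal fixed point support by \cite[Theorem 3]{LA}. Nevertheless, neuron $1$ fires at a vanishing rate on every attractor as $K\to\infty$. The proof shows that a wave launched by neuron $1$ travels once around the cycle, after which neuron $0$ overtakes it for good. The heterogeneity $d-1$ can be arbitrarily small.

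\subsection{Application to sensory network modeling}\label{sec:clione}

The model of the mollusk \emph{Clione} in \cite{LA} joins three pairs of opposing neurons in a cycle. Theorem 6 there describes eight basins using exact symmetry, under the assumption that the expected attractors exist and no others do. For a version with self-inhibition, or with populations, we can prove existence and dispense with symmetry. Take
\[
B_1=B_2=B_3=\begin{pmatrix}2&3\\3&2\end{pmatrix},\qquad\alpha_j=1,\qquad\beta_j=6 .
\]
Here $b=3>a_+=2$. Each neuron $i$ is a winner, with local basin $\{p_i>1/2\}$. By Theorem~\ref{thm:cyclic} and Proposition~\ref{prop:real}, every $\kappa$-realization with small $\kappa$ has eight stable limit cycles, one for each swimming direction. The fraction of $[0,\theta]^6$ that they attract tends to one as $\kappa\to0$.

\section{Proofs}\label{sec:proofs}

Rescaling $x$, we take $\theta=1$. We always assume $\kappa\le1$.

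\subsection{Technical background}

We use the following existence theorem \cite[Chapter 2]{AC}. If the right side of a differential inclusion is upper semicontinuous, has nonempty compact convex values, and grows at most linearly, then there is a solution on $[0,\infty)$ from every initial point. In particular, every $\eta$-path can be continued forever. All $\eta$-paths are $2$-Lipschitz.

\begin{lemma}\label{lem:compact}
If $p_k$ are $\eta_k$-paths and $\eta_k\to0$, then a subsequence converges locally uniformly to a solution. Consequently, given $L,\rho>0$ and a compact set $C$, for small $\eta$ every $\eta$-path of duration at most $L$ starting in $C$ is within $\rho$ of a solution starting in $C$.
\end{lemma}

\begin{proof}
Pass to a subsequence with $p_k\to p$ locally uniformly. Then $q_k=p_k'+p_k$ converges weakly to $q=p'+p$, which takes values in $\Delta$. On a compact interval where $(Bp)_i>\min_j(Bp)_j$, the $i$th coordinate of $q_k$ vanishes for large $k$. Hence so does that of $q$.
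\end{proof}

\begin{lemma}\label{lem:attr}
Let $A$ be an attractor of $B$, and let $\rho>0$.
\begin{enumerate}
\item Each point of $A$ lies on a solution $\RR\to A$, and no solution leaves $A$.
\item Solutions that start close enough to $A$ stay within $\rho$ of it. The basin is open.
\item If $C$ is a compact subset of the basin, there are $\eta,L>0$ such that every $\eta$-path starting in $C$ is within $\rho$ of $A$ from time $L$ on.
\item For small $\eta$, every $\eta$-path eventually stays within $\rho$ of the chain recurrent set.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=\omega(U)$. By compactness, solutions from $U$ approach $A$ uniformly.

(a) If $z=\lim p_k(s_k)$, a limit of the shifts $p_k(s_k+\cdot)$ is a solution $\RR\to A$ through $z$. Thus $z$ is reached from $U$ after arbitrarily long times. So is every point reached from $z$, and such a point therefore lies in $A$.

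(b) Suppose solutions starting ever closer to $A$ reach distance $\rho$. They do so in bounded time, so a limit of them leaves $A$, contradicting (a). Next, a point is outside the basin exactly when some solution from it avoids the interior of $U$ forever. This condition is closed by Lemma~\ref{lem:compact}.

(c) Shrink $\rho$ so that the $\rho$-neighborhood of $A$ lies in $U$. Solutions from $C$ enter the interior of $U$ within a common time, since otherwise a limit solution never would. Choose $L$ so that solutions from $C\cup U$ are within $\rho/2$ of $A$ from time $L$ on. By Lemma~\ref{lem:compact}, for small $\eta$ the $\eta$-paths from $C\cup U$ are within $\rho$ of $A$ on $[L,2L]$. They are in $U$ at time $L$, so the argument repeats.

(d) Let $z_k$ be a forward limit point of an $\eta_k$-path, with $\eta_k\to0$ and $z_k\to z$. It suffices to show that $z$ is chain recurrent. Given $\xi$ and $L$, for large $k$ the $k$th path passes within $\xi/2$ of $z$ at two times at least $L$ apart. Cut the intervening piece into segments with durations in $[L,2L]$. For large $k$, each is within $\xi/2$ of a solution, and these solutions form the required chain.
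\end{proof}

\begin{lemma}[change of clock]\label{lem:clock}
Let $\pi(t)\in\Delta$ and $s(t)$ be locally Lipschitz, with $s$ nondecreasing. Suppose that almost everywhere $\dot\pi=\dot s\,(q-\pi)$, where $q\in\BR_\eta(\pi)$ whenever $\dot s>0$. Then $\pi=p\circ s$ for an $\eta$-path $p$.
\end{lemma}

\begin{proof}
We have $|\pi(t)-\pi(t')|\le2|s(t)-s(t')|$, so $p$ is well defined and Lipschitz. The map $s$ sends null sets, and the set $\{\dot s=0\}$, to null sets. Hence almost every clock value is attained at a time where $\dot s>0$, the hypothesis holds, and the chain rule applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:menu}: low-rank gluings}

In an inhibitory network, an input can rise only as fast as inhibition decays. A neuron with a large input must therefore have been firing for some time.

\begin{lemma}[square-root law]\label{lem:sqrt}
If $W\le0$, every trajectory satisfies $[y_i(t)]_+^2\le2x_i(t)$ for $t\ge1$. For each $c\ge0$, the condition $[y_i]_+^2\le2x_i+c$ is forward invariant.
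\end{lemma}

\begin{proof}
We have $y_i\le1$ and $\dot y=-Wx+W[y]_+\le\mathbf1-y$. Thus $e^t(1-y_i)$ is nondecreasing. For $0\le r\le1\le t$, this gives
\[
e^{-r}y_i(t-r)\ge y_i(t)-1+e^{-r}\ge y_i(t)-r .
\]
Consequently
\[
x_i(t)\ge\int_0^1e^{-r}[y_i(t-r)]_+\,dr\ge\int_0^1[y_i(t)-r]_+\,dr=\tfrac12[y_i(t)]_+^2 .
\]
Finally, $\phi=[y_i]_+^2-2x_i$ satisfies $\dot\phi\le-2[y_i]_+^2+2x_i\le-\phi$.
\end{proof}

\begin{lemma}\label{lem:profile}
In a low-rank gluing with $\|W_\ell/K+B\|\le\kappa$, suppose that on a time interval $m_\ell>0$ and
\begin{equation}\label{eq:error}
2\kappa+\frac{\max_{j\in\tau_\ell}[y_j]_+}{Km_\ell}\le\eta .
\end{equation}
Then $i\in\tau_\ell$ is on only if $(B\pi_\ell)_i\le\min_j(B\pi_\ell)_j+\eta$. As a function of $s_\ell$, the profile $\pi_\ell$ is an $\eta$-path of $B$.
\end{lemma}

\begin{proof}
The input from other modules cancels in $y_j-y_i$ for $i,j\in\tau_\ell$. If $y_i>0$, then
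\[
[y_j]_+\ge y_j-y_i\ge Km_\ell\big((B\pi_\ell)_i-(B\pi_\ell)_j-2\kappa\big),
\]
which proves the first claim. From \eqref{eq:TLN}, we have $\dot s_\ell=|[y_{\tau_\ell}]_+|/m_\ell$ and $\dot\pi_\ell=\dot s_\ell(q-\pi_\ell)$, where $q$ is $[y_{\tau_\ell}]_+$ normalized to have sum one. Apply Lemma~\ref{lem:clock}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:menu}(a)--(c)]
By Lemma~\ref{lem:sqrt}, for $t\ge1$ the left side of \eqref{eq:error} is at most $2\kappa+\sqrt{2/(K^2m_\ell)}$. In (a), for $t_0\le t\le t_1$,
\[
m_\ell(t)=e^{s_\ell(t)-t}\ge e^{-L}m_\ell(t_1).
\]
So \eqref{eq:error} holds with $\eta=(2+\sqrt2\,e^{L/2})\kappa$, and Lemma~\ref{lem:compact} applies for small $\kappa$. In (b) and (c), it holds with $\eta=4\kappa$, and $s_\ell\to\infty$. Use parts (d) and (c) of Lemma~\ref{lem:attr}, respectively.
\end{proof}

For sharpness, and later for Theorem~\ref{thm:fail}, we show how a module loses its state.

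\begin{lemma}[reset]\label{lem:reset}
Fix $d>1$ and $\sigma>0$. Consider two neurons with inputs $y_0=u(t)-Kx_1$ and $y_1=u(t)-dKx_0$. There is $\mu_0>0$ such that, for large $K$, the conditions
\[
x_0(t_0)+x_1(t_0)\le\mu_0K^{-2},\qquad |u(t)-\sigma(t-t_0)|\le\mu_0/K\quad(t_0\le t\le t_0+1/K)
\]
imply $x_0>x_1$ at time $t_0+1/K$. Once $x_0>x_1$, this remains true for any input $u$.
\end{lemma}

\begin{proof}
While $x_0>x_1$ we have $y_0\ge y_1$, so $x_0-x_1$ decays at rate at most one. This proves the last claim.

Put $z=K^2x$ and $r=K(t-t_0)$. As $\mu_0\to0$ and $K\to\infty$, Gr\"onwall's inequality shows that $z$ converges on $[0,1]$ to the solution of
\[
z_0'=[\sigma r-z_1]_+,\qquad z_1'=[\sigma r-dz_0]_+,\qquad z(0)=0 .
\]
Here $z_1\le\sigma r^2/2<\sigma r$ for $0<r\le1$, so $z_0'>0$. Therefore
\[
(z_0-z_1)'=\chi(r)\big((z_0-z_1)+(d-1)z_0\big),
\]
where $\chi(r)\in(0,1]$ is a difference quotient of $[\cdot]_+$. It follows that $z_0(1)>z_1(1)$.
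\end{proof}

\begin{proof}[Proof of sharpness]
Take the pair of Lemma~\ref{lem:reset} as a module. The point $e_1$ is an attractor of its limit dynamics. Add a neuron that receives no connections, starts at rate $1+e$, and projects to the pair with weight $-1/2$. Then $u(t)=(1-e^{1-t})/2$.

Start the pair at $(0,e\mu_0K^{-2})$. At time $1$ its profile is $e_1$ and its amplitude is $m=\mu_0K^{-2}$. On $[1,2]$ we have $m\ge\mu_0K^{-2}/e$. For large $K$ this bound persists afterwards, because $u\ge1/4$ and $\dot m\ge u-(1+dK)m$. But Lemma~\ref{lem:reset} gives $x_0>x_1$ for all $t\ge1+1/K$.
\end{proof}

The next lemma turns control of profiles into attractors.

\begin{lemma}[trapping]\label{lem:trap}
Fix matrices $B_\ell$, local attractors $A_\ell$, numbers $\rho,c>0$, and a nonempty compact set $Q$ of nonzero states with profiles in $\cP$. The following holds for small $\kappa$. Let $W\le0$ be a low-rank gluing of $\kappa$-realizations of the $B_\ell$, all of strength $K$. Suppose that:
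\begin{enumerate}[label=(\roman*)]
\item there is a closed, forward invariant set $Y$ such that every bounded set is eventually carried into a closed subset of the interior of $Y$ and stays there;
\item all amplitudes are at least $c/K$ on $Y$ and along trajectories from $Q$.
\end{enumerate}
Then the TLN has an attractor that attracts $Q$. On it, $\dist(\pi_\ell,A_\ell)<\rho$, and $i\in\tau_\ell$ is on only if $(B_\ell\pi_\ell)_i\le\min_j(B_\ell\pi_\ell)_j+\rho$.
\end{lemma}

\begin{proof}
Shrink $\rho$ so that the closed $\rho$-neighborhood of each $A_\ell$ lies in its basin. Consider the compact set
\[
U=\{x\in Y\cap[0,2]^n:\ [y_i]_+^2\le2x_i+K^{-2}\text{ for all }i,\ \ \dist(\pi_\ell,A_\ell)\le\rho\text{ for all }\ell\}.
\]
By Lemma~\ref{lem:sqrt}, along trajectories from $U$ the left side of \eqref{eq:error} is at most $2\kappa+\sqrt{2/(cK)}+1/(cK)$. The same bound holds from $Q$ for $t\ge1$. For $t\le1$, we use $y_j\le1$ and $m_\ell(t)\ge m_\ell(0)/e$ instead. Thus all module profiles are $\eta$-paths, with $\eta\to0$ as $\kappa\to0$. The clocks tend to infinity uniformly on $U\cup Q$.

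By Lemma~\ref{lem:attr}(c), after a common time all these trajectories satisfy $\dist(\pi_\ell,A_\ell)\le\rho/2$. After a common time they also satisfy $x_i\le3/2$ and $[y_i]_+^2\le2x_i$. With (i), they then stay in a compact subset of the interior of $U$. Hence $\omega(U)$ is an attractor that attracts $Q$. The last claim follows from Lemma~\ref{lem:profile}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:real}]
Regard the network as a single module, and enlarge $Q$ if it is empty. With $c=1/(2\|B\|+4)$, we have $\frac d{dt}|x|\ge1-K|x|/(2c)$. For large $K$, Lemma~\ref{lem:trap} therefore applies with $Y=\{|x|\ge c/K\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank1}: rank-1 gluings}

For a curve $p(s)$ in $\Delta$, write $\zeta=e^sp$. Then $p$ is a solution exactly when $\zeta$ is locally Lipschitz and coordinatewise nondecreasing and, almost everywhere, $\zeta_i'>0$ only if $(B\zeta)_i$ is minimal. For a gluing, put
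\[
\mu_\ell=|\zeta_{\tau_\ell}|,\qquad v_\ell=\min_{i\in\tau_\ell}(B\zeta)_i .
\]
We call $\mu_\ell$ the \emph{mass} of module $\ell$. The masses are nondecreasing and sum to $e^s$. A module grows only when $v_\ell$ is minimal.

\begin{lemma}[exact decomposition]\label{lem:exact}
Let $B$ be a low-rank gluing.
\begin{enumerate}
\item Along a solution with $\mu_\ell(0)>0$, we have $\pi_\ell=P_\ell(\log\mu_\ell)$ for a solution $P_\ell$ of the limit dynamics of $B_\ell$.
\item Conversely, take positive initial masses with sum one, and local solutions $P_\ell$ on $[\log\mu_\ell(0),\infty)$. Some global solution has these initial masses and satisfies $\pi_\ell=P_\ell(\log\mu_\ell)$ for all $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\tau_\ell$, the vectors $B\zeta$ and $B_\ell\zeta_{\tau_\ell}$ differ by a multiple of $\mathbf 1$. A growing neuron is therefore least inhibited within its isolated module. Since $\pi_\ell'=(\log\mu_\ell)'(q-\pi_\ell)$ with $q=\zeta_{\tau_\ell}'/\mu_\ell'$, Lemma~\ref{lem:clock} gives (a).

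For (b), set $\zeta_{\tau_\ell}=\mu_\ell P_\ell(\log\mu_\ell)$. Each $v_\ell$ is then a continuous function of $\mu=(\mu_1,\dots,\mu_N)$, which we extend continuously to $\RR^N$. By the existence theorem, we can solve
\begin{equation}\label{eq:masses}
\mu'\in|\mu|\operatorname{conv}\{e_\ell:\ v_\ell(\mu)\text{ is minimal}\}.
\end{equation}
The times at which $\mu_\ell'>0$ and $\mu_\ell$ lies in a given null set form a null set. So the chain rule gives $\zeta_{\tau_\ell}'=\mu_\ell'(P_\ell+P_\ell')$ at almost every time with $\mu_\ell'>0$. This vector is nonnegative and supported on neurons with $(B\zeta)_i=v_\ell=\min_kv_k$. Where $\mu_\ell'=0$, we have $\zeta_{\tau_\ell}'=0$.
\end{proof}

Attractors therefore compose as soon as every module keeps a share of the total mass.

\begin{lemma}\label{lem:persist}
Suppose there is $c>0$ such that, for each compact $D\subset\cP$, all solutions from $D$ satisfy $\min_\ell\mu_\ell\ge ce^s$ after a common time. Then $A_1,\dots,A_N$ have a composite attractor with the product basin.
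\end{lemma}

\begin{proof}
Write $A_\ell=\omega(U_\ell)$, and let
\[
D_0=\{p\in\Delta:\ m_\ell(p)\ge c/2\text{ and }\pi_\ell(p)\in U_\ell\text{ for all }\ell\}.
\]
On compact subsets of $\cP$, all masses tend to infinity uniformly. By Lemmas~\ref{lem:exact}(a) and~\ref{lem:attr}(c), the profiles approach the $A_\ell$ uniformly. So $\bA=\omega(D_0)$ lies in the interior of $D_0$, attracts $\cP$, and satisfies $\pi_\ell(\bA)\subseteq A_\ell$.

Suppose a point with positive amplitudes lies outside $\cP$. Then some local solution from one of its profiles avoids $U_\ell$ forever. Lemma~\ref{lem:exact}(b) lifts it to a global solution that does not approach $\bA$. Thus $\bA$ has the product basin.

Finally, let $z\in A_\ell$ and fix positive initial masses. By Lemma~\ref{lem:attr}(a), some solution in $A_\ell$ reaches $z$ after any prescribed duration $L$. Lift it together with arbitrary solutions in the other $A_k$. The lift has $\pi_\ell=z$ at a time $s\ge L+\log\mu_\ell(0)$. Letting $L\to\infty$ and using uniform attraction gives $z\in\pi_\ell(\bA)$.
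\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank1}]
Set $H_\ell=\mu_\ell h_\ell(\pi_\ell)$, with $H_\ell=0$ if $\mu_\ell=0$. Then $v_\ell=\sum_j\gamma_j\zeta_j+H_\ell$, so a module grows only when $H_\ell$ is minimal. Also $|H_\ell|\le\|B\|\mu_\ell$.

(a) There are $c,L,\rho>0$ such that every local solution staying within $\rho$ of $A_\ell$ for a duration $L$ meets $\{h_\ell>c\}$. Otherwise Lemma~\ref{lem:compact} would give a solution in $A_\ell$ with $h_\ell\le0$ forever.

Start in a compact set $D\subset\cP$. At time $s$, choose $\ell$ with $\mu_\ell(s)\ge e^s/N$. If $s$ is large, uniformly on $D$, this module's profile was within $\rho$ of $A_\ell$ while its mass grew from $e^{-L}\mu_\ell(s)$ to $\mu_\ell(s)$. Hence $h_\ell>c$ on an open interval of these masses. The module grew through this interval, so $H_\ell$ was minimal at some corresponding time $s'\le s$. For every $k$,
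\[
\|B\|\mu_k(s)\ge\|B\|\mu_k(s')\ge H_k(s')\ge H_\ell(s')\ge ce^{-L}e^s/N .
\]
Lemma~\ref{lem:persist} applies.

(b) By Lemma~\ref{lem:attr}(b), there are $c>0$ and a compact neighborhood $V$ of $A_\ell$, inside its basin, from which all local solutions stay in $\{h_\ell\le-c\}$. Let $U$ consist of the points with $\pi_\ell\in V$ and $m_\ell\ge1-c'$, where $c'>0$ satisfies $\|B\|c'<c(1-c')$. From $U$, as long as the other modules have not grown,
\[
H_\ell\le-c(1-c')<H_k\qquad(k\ne\ell).
\]
So they never grow, and $\omega(U)\subseteq A_\ell$. Equality holds because the complete local solutions in $A_\ell$ are also global solutions.

(c) The basin of a given attractor of $B$ is open. It therefore contains a point with positive amplitudes whose profiles lie in the basins of listed attractors $A_1,\dots,A_N$. It suffices to find one solution from this point that converges to an attractor from (a) or (b). If all the $A_k$ die, any solution will do.

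Otherwise, choose local solutions from these profiles, and view each $H_k$ as a function of $\mu_k\ge\mu_k(0)$. If $A_k$ dies, this function is unbounded above, by the first step of (a). If $A_k$ survives, it tends to $-\infty$ and so attains its supremum. Let module $\ell$ have the least supremum $H^*$; then $A_\ell$ survives. For $k\ne\ell$, let $\mu_k^*$ be the first mass at which $H_k\ge H^*$.

Solve \eqref{eq:masses}, but remove module $k$ from the competition when its mass reaches $\mu_k^*$. A removed module has $H_k\ge H^*\ge H_\ell$. The minimizers among the remaining modules are therefore global minimizers, and we obtain a global solution. Only $\mu_\ell$ is unbounded along it, so it converges to $A_\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cyclic}: cyclic gluings}

\subsubsection{Every combination occurs}

Take $i\in\tau_{\ell+1}$ and $k\in\tau_{\ell+2}$. The difference $B_{ij}-B_{kj}$ is at least $a_-$ for $j\in\tau_{\ell+1}$, positive for $j\in\tau_{\ell+2}$, at least $-\|B\|$ for $j\in\tau_\ell$, and zero otherwise. Hence
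\[
(B\zeta)_i-(B\zeta)_k\ge a_-\mu_{\ell+1}-\|B\|\mu_\ell .
\]
With $C=\|B\|/a_-\ge1$, module $\ell+1$ cannot grow while $\mu_{\ell+1}>C\mu_\ell$. The masses are nondecreasing and initially at most one, so $\mu_{\ell+1}\le\max(1,C\mu_\ell)$ at all times. Going around the cycle gives
\[
e^s/N\le C^{N-1}\max(1,\mu_\ell)\qquad\text{for every }\ell .
\]
Lemma~\ref{lem:persist} now proves (a).

\subsubsection{The modules take turns}

Assume $b>a_+$. Write $v_\ell=\sum_j\beta_j\zeta_j-w_\ell$, where $w_\ell=f_\ell+g_{\ell-1}$ and
\[
f_\ell=\max_{i\in\tau_\ell}\sum_{j\in\tau_\ell}(\beta_j-B_{ij})\zeta_j,\qquad
g_\ell=\sum_{j\in\tau_\ell}(\beta_j-\alpha_j)\zeta_j .
\]
Only modules that maximize $w$ can grow. When module $\ell$ gains mass $\xi$, $f_\ell$ increases by at least $b\xi$, and $g_\ell-f_\ell$ increases by an amount in $[a_-\xi,a_+\xi]$. Define
\[
\Lambda=\max_\ell\ \min_{k\notin\{\ell,\ell+1\}}\big(\max_jw_j-w_k\big).
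\]
This function is continuous and homogeneous of degree one. It is positive exactly when the maximizers of $w$ are one module or two consecutive modules.

Suppose the set of maximizers is $\{\ell\}$ or $\{\ell-1,\ell\}$. In the second case, only these two modules can grow for a short time. Then
\[
w_\ell-w_{\ell-1}=f_\ell+(g_{\ell-1}-f_{\ell-1})-g_{\ell-2}
\]
strictly increases. In both cases, $\ell$ is the only maximizer immediately afterwards. While it grows, $w_\ell$ and $w_{\ell+1}-w_\ell$ increase, and all other $w_k$ are constant. After a finite time, the maximizers are exactly $\{\ell,\ell+1\}$. We call this interval a \emph{turn} of module $\ell$. It is followed by a turn of module $\ell+1$.

Start from a point with $\Lambda>0$. Let $\xi_r$ be the mass added in the $r$th turn, with $\xi_0=0$. If that turn belongs to module $\ell$, then at its end $w_\ell-w_k\ge b\xi_r$ for $k\notin\{\ell,\ell+1\}$. The next turn must close one of these gaps, so
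\[
\xi_{r+1}\ge(b/a_+)\xi_r .
\]
In particular, the turns do not accumulate.

Suppose mass $\xi$ has been added so far in turn $r+1$. The pair $\{\ell+1,\ell+2\}$ shows that $\Lambda(\zeta)\ge b\xi$. The pair $\{\ell,\ell+1\}$ shows that $\Lambda(\zeta)\ge b\xi_r-a_+\xi$. Hence $\Lambda(\zeta)\ge(b-a_+)\max(\xi,\xi_r)$. On the other hand,
\[
e^s-1=\xi_1+\dots+\xi_r+\xi\le\Big(\frac b{b-a_+}+1\Big)\max(\xi,\xi_r).
\]
Thus $\Lambda(p(s))\ge c_1(1-e^{-s})$, where $c_1>0$ depends only on $B$.

Let $D_1=D_0\cap\{\Lambda\ge c_1/2\}$, with $D_0$ as in Lemma~\ref{lem:persist}. Then $\bS=\omega(D_1)$ lies in the interior of $D_1$ and attracts $\cP\cap\{\Lambda>0\}$. The latter set is open. It has full measure in $\cP$, because rows of $B$ from different modules are distinct, so ties lie in finitely many hyperplanes.

If module $1$ holds nearly all the mass, then module $2$ is the only maximizer, whatever the profiles are. With such initial masses, the last paragraph of the proof of Lemma~\ref{lem:persist} gives $\pi_\ell(\bS)=A_\ell$.

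On a realization of $\bS$ with small $\rho$, all $N\ge3$ amplitudes are positive, but at most two modules are on. Such a state is not a fixed point. This proves (b).

\subsubsection{Stable limit cycles}

Suppose now that each $A_\ell$ is given by a winner, and let $\cA$ realize $\bS$. Every point of $\cA$ lies on a bounded trajectory in $\cA$ defined for all real times. For small $\rho$, the neurons not chosen are off on $\cA$, so their rates vanish there. We discard them and label the chosen neurons $1,\dots,N$.

\paragraph{Step 1: the limit is one periodic orbit.} At the start of a turn of neuron $k$, set $v=\min_j(B\zeta)_j$ and $\Gamma_j=(B\zeta)_{k+j}-v$. Then $\Gamma_{N-1}=0$. The turn adds mass $\xi=\Gamma_1/(B_{kk}-\alpha_k)$, and the data at the start of the next turn are
\begin{equation}\label{eq:turn}
v^+=v+B_{kk}\xi,\qquad\Gamma_j^+=\Gamma_{j+1}+(\beta_k-B_{kk})\xi\quad(1\le j\le N-2).
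\end{equation}
The composition of $N$ turns is a block triangular linear map of $(v,\Gamma_1,\dots,\Gamma_{N-2})$. Its $v$-block is $1$. Its $\Gamma$-block is a positive matrix, because each coordinate is shifted into first position and the first coordinate feeds all coordinates. The Perron root of this block exceeds one, since $\Gamma_1^+\ge(b/a_+)\Gamma_1$.

The full map thus has a simple, strictly dominant eigenvalue with a positive eigenvector. The induced map on $\Gamma/v$ has a fixed point that attracts compact sets of positive vectors uniformly. Its derivative there has spectral radius less than one.

Along complete solutions in $\bS$, the vectors $\Gamma/v$ stay in such a compact set, because $\Lambda$ and the amplitudes are bounded below. They therefore equal the fixed point in every round. The masses added in all turns are then determined up to a common factor, and $\zeta$ is the sum of its past increments. Hence $\bS$ consists of a single periodic solution.

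\paragraph{Step 2: convergence in real time.} Below, $o(1)$ refers to $\rho,\kappa\to0$, uniformly over realizations and trajectories in $\cA$. Put $V=-W$ and $z=Vx=\mathbf1-y$, so that
\[
\dot z=-z+V[\mathbf1-z]_+ .
\]
On $\cA$ we have $x_k\le1/V_{kk}=O(1/K)$. Lemma~\ref{lem:sqrt} then gives $z_k\ge1-o(1)$. Also $\min_kz_k\le1$, since otherwise all neurons were off at all earlier times and $z$ would be unbounded in the past. It follows that
\[
K|x|\min_j(B\pi)_j=1+o(1).
\]
By Lemmas~\ref{lem:clock} and~\ref{lem:compact}, the profile follows the periodic solution of Step 1, with error $o(1)$ on bounded clock intervals. Parametrize that solution by $e^t=\min_j(B\zeta)_j$, which is strictly increasing along it. After a time shift and a matching rescaling of $\zeta$, we obtain
\[
Ke^tx=\zeta+o(1),\qquad z=Z+o(1),\qquad Z=e^{-t}B\zeta,
\]
on bounded time intervals. During the turn of $k$ we have $Z_k=1$. The other coordinates of $Z$ exceed one, except for $Z_{k-1}$ at the start and $Z_{k+1}$ at the end.

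\paragraph{Step 3: contraction.} The \emph{onset} of neuron $k$ is the first time that $z_k=1$ after the middle of the preceding turn. By Step 2, it is within $o(1)$ of the start of turn $k$. Put this onset at time $0$, and let $T$ be the onset of $k+1$. Fix a small $t_*>0$, less than half the shortest limiting turn. For small $\rho$ and $\kappa$, only $k-1$ and $k$ can be on during $[0,T]$. During $[t_*,T]$, only $k$ can be on, and $z_k\le1$.

Let $z_j^*=V_{jj}/(1+V_{jj})$. We describe $z(0)$ by
\[
G=(z_{k+1},\dots,z_{k+N-2})(0),\qquad r=z_{k-1}(0)-z_{k-1}^*,
\]
and write $G^+,r^+$ for the corresponding data at time $T$.

On $[0,T]$, the pair $(z_{k-1},z_k)$ solves a closed system with Lipschitz constant at most $CK$. Its initial value depends only on $r$. Therefore $z_k(t_*)$ and
\[
\phi=K\int_0^{t_*}e^t[1-z_{k-1}]_+\,dt=K\big(e^{t_*}x_{k-1}(t_*)-x_{k-1}(0)\big)
\]
are functions of $r$, with Lipschitz constants $O(Ke^{CKt_*})$. By Step 2, $\phi=o(1)$, because $\zeta_{k-1}$ is constant during turn $k$. Solving for $z_k$ on $[t_*,T]$ gives
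\begin{equation}\label{eq:r}
r^+=e^{-(1+V_{kk})(T-t_*)}\big(z_k(t_*)-z_k^*\big).
\end{equation}

For $j\ne k$, put $\nu_j=V_{jk}/V_{kk}$. Neuron $k$ does not contribute to the derivative of $e^t(z_j-\nu_jz_k)$. Integrating this derivative gives
\begin{equation}\label{eq:G}
e^T\big(z_j(T)-\nu_j(z_k^*+r^+)\big)=z_j(0)-\nu_j+\frac{V_{j,k-1}-\nu_jV_{k,k-1}}K\,\phi .
\end{equation}
For $j=k+1$, we have $z_j(T)=1$, and $1-\nu_j$ is bounded away from zero. So \eqref{eq:G} expresses $(T,G^+)$ as a smooth function of $(G,r,\phi,r^+)$. This function converges in $C^1$ as $\kappa\to0$. At $r=\phi=r^+=0$, its limit is the turn map \eqref{eq:turn} in the coordinates $G=\mathbf1+\Gamma/v$. Let $J_k$ be the derivative of that turn map at the periodic orbit.

Now compare two trajectories in $\cA$, writing $\partial$ for the difference of their data at corresponding onsets. For some $c>0$ independent of $t_*$, equation \eqref{eq:r} gives
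\[
|\partial r^+|\le O(Ke^{-cK})\big(e^{CKt_*}|\partial r|+|\partial T|\big).
\]
Choose $t_*$ with $Ct_*<c/4$, and put $R=e^{cK/2}r$. Then $|\partial r|+|\partial\phi|=o(1)|\partial R|$. Together with \eqref{eq:G}, this yields
\[
|\partial R^+|+|\partial G^+-J_k\,\partial G|=o(1)\big(|\partial G|+|\partial R|\big).
\]
By Step 1, $J_N\cdots J_1$ has spectral radius less than one. For small $\rho$ and $\kappa$, a fixed number of rounds therefore halves $|\partial G|+|\partial R|$. For a given network, this quantity is bounded over the infinite past, so it is zero.

Thus any two trajectories in $\cA$, aligned at onsets of neuron $1$, have the same $z$. They also have the same $x$, because
\[
x(t)=\int_{-\infty}^te^{t'-t}[\mathbf1-z(t')]_+\,dt' .
\]
This applies in particular to a trajectory and its shift by one round. So $\cA$ is one periodic orbit, and it is asymptotically stable because it is an attractor. This proves (c). \qed

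\subsection{Proof of Theorem \ref{thm:graphs}: clique and disjoint unions}

(a) Let $u=1-\sum_j(1-\varepsilon_j)x_j$ and $\varepsilon_*=\min_j\varepsilon_j$. Since $W_{ij}\le-1+\varepsilon_j$ for $i\ne j$, we have $y_i\le u+(1-\varepsilon_i)x_i$. Hence $\dot x_i\le-\varepsilon_ix_i+[u]_+$, and
\[
\dot u\ge\varepsilon_*(1-u)-n[u]_+ .
\]
With $u_*=\varepsilon_*/(8n)$, it follows that $\dot u\ge\varepsilon_*/2$ whenever $u\le2u_*$.

In a clique union, each $i\in\tau_\ell$ has $y_i\ge u-\bar dKm_\ell$, where $\bar d=\max_jd_j$. While $u\ge u_*$, we therefore have
\[
\dot m_\ell\ge u_*-(\bar d+1)Km_\ell .
\]
Put $c=u_*/(2\bar d+2)$. The set $Y=\{u\ge u_*,\ m_\ell\ge c/K\text{ for all }\ell\}$ satisfies condition (i) of Lemma~\ref{lem:trap}. From $Q$, the variable $u$ reaches $u_*$ within a time independent of $K$, and meanwhile $m_\ell(t)\ge e^{-t}m_\ell(0)$. So (ii) holds for large $K$, and the lemma gives the attractor. Every trajectory enters $Y$, where all modules are awake for large $K$. Theorem~\ref{thm:menu}(b) gives the last assertion.

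(b) For a disjoint union, $B$ is a rank-1 gluing with $\gamma_j=d_j$. Since $B_{ii}=0$ and $B_{ij}\le d_j$, we have $h_\ell(p)\le-\max_id_ip_i<0$. Every local attractor therefore survives. Apply Theorem~\ref{thm:rank1}(b) and Proposition~\ref{prop:real}. For small $\rho$, the other modules are off throughout the resulting attractor, so they vanish there. \qed

\begin{proof}[Proof of Corollary \ref{cor:fusion}]
For the cycle $1\to2\to3\to1$, we have $(B\zeta)_j=d_{j+1}\zeta_{j+1}$. Call the profile with $d_1p_1=d_2p_2=d_3p_3$ the center. From any other profile, choose $j$ such that $d_j\zeta_j$ is minimal and $d_{j+1}\zeta_{j+1}$ is not. Neuron $j$ then never grows, so $p_j\le e^{-s}$. The cycle thus has an attractor in the boundary of its simplex.

As in part (b), this attractor and the isolated node give two disjoint local attractors of each component. Part (a) yields $2^N$ disjoint global attractors.

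Suppose one that uses a cycle contains a fixed point. The isolated node of that module is off, by Lemma~\ref{lem:trap}. So the cycle is at one of its own fixed points, with a constant positive input. This fixed point has full support \cite[Corollary 1(a)]{LA}. Subtracting its three equations shows that the numbers $d_jp_j$ agree up to $O(1/K)$. Its profile is then near the center, which is impossible for small $\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fail}: a missing attractor}

Assume $\lambda\le\varepsilon/4$. Constants $c,C>0$ may depend on $\varepsilon,d,N,\lambda$, but not on $K$ or the trajectory. After discarding an initial segment, all rates are at most $1+1/K$.

If $x_0>x_1$ at some time, this persists by Lemma~\ref{lem:reset}. Then $y_1\le1-Kx_1$, and $\limsup x_1\le1/K$. So it suffices to assume $\limsup x_1>\lambda$ and show that $x_0$ overtakes $x_1$.

Call neuron $k\ge1$ \emph{ignited} if $x_k\ge\lambda$ and $y_k>0$. Neuron $1$ is ignited at some time $t_1$, since otherwise $x_1$ would decay whenever $x_1\ge\lambda$.

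\paragraph{The wave travels around the cycle.} Suppose neuron $k$ is ignited at $t_k$. The input to module $k+1$ from outside itself is
\[
u_{k+1}=1-(1-\varepsilon)m_k-I_k,\qquad I_k=K\sum_{j\notin\tau_k\cup\tau_{k+1}}d_jx_j .
\]
As long as $x_k>1/K$, all neurons outside $\{k\}\cup\tau_{k+1}$ are off, and $\dot I_k=-I_k$.

Let $t_k'$ be the first time, from $t_k$ on, at which $I_k\le1$. Until then, module $k+1$ is off too. So all rates except $x_k$ decay at rate one, which gives
\begin{equation}\label{eq:hold}
y_k(t)\ge1-e^{-(t-t_k)} .
\end{equation}
It follows that $x_k\ge\lambda/e$ on $[t_k,t_k']$. The condition $x_k>1/K$ is therefore maintained on this interval and for a further time $\log K-C$.

Let $k<N$. We have $m_k\le1+2/K$ during this period. For $k=1$, this uses $x_0(t_1)<1/K$, which follows from $y_1(t_1)>0$. For one time unit after $t_k'+\log(4/\varepsilon)$, we have $I_k\le\varepsilon/4$, and hence $y_{k+1}\ge\varepsilon/2$. Neuron $k+1$ is thus ignited at
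\[
t_{k+1}=t_k'+\log(4/\varepsilon)+1 .
\]
At that time $x_k\ge c$, so $I_{k+1}\ge cK$. Consequently $t_{k+1}'-t_{k+1}\ge\log K-C$.

\paragraph{The first module is reset.} Module $1$ is off throughout $[t_2,t_N']$. This interval has length at least $(N-1)\log K-C$. Since $N\ge4$,
\[
m_1(t_N')=O(K^{-3}).
\]
At $t_N'$ we have $I_N=1$, and \eqref{eq:hold} shows that $y_N$ and $x_N$ are $1+o(1)$. These two estimates persist while $u_1\le0$, because all other rates keep decaying. Thus $u_1=1-(1-\varepsilon)x_N-I_N$ first reaches zero at a time $t_0=t_N'+O(1)$. At that time, $I_N=\varepsilon+o(1)$ and $m_1=O(K^{-3})$.

On $[t_0,t_0+1/K]$ we have $|\dot u_1|\le C$. Hence $u_1=O(1/K)$ and $m_1=O(K^{-2})$. Module $1$ therefore changes $y_N$ by only $O(1/K)$, and $\dot x_N=o(1)$. It follows that $\dot u_1=I_N+o(1)=\varepsilon+o(1)$ on this interval. Lemma~\ref{lem:reset}, with $\sigma=\varepsilon$, now gives $x_0>x_1$. \qed

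\section{Discussion}\label{sec:disc}

At a fixed point, a low-rank gluing gives each module a constant input, which only rescales it. Under strong inhibition, a varying input has just one further effect to leading order: it changes the module's clock. This lets attractors and basins compose under strong coupling. The mechanism needs a trace of activity to remain in the module. The fixed point equations do not detect that requirement, which is why they predict an attractor that Theorem~\ref{thm:fail} rules out.

\paragraph{On the strong inhibition assumption.} Lemmas~\ref{lem:sqrt} and~\ref{lem:profile} hold at every strength, but the gluing rules require small $\kappa$, and we give no numerical threshold. We therefore do not certify the particular parameter values simulated in \cite{LA}. The results also have the resolution of the limit dynamics. One attractor of $B$ may correspond to several finer attractors at finite $K$, especially for graph-based networks, where ties are common. Corollary~\ref{cor:count} leaves room for further attractors with small basins.

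\paragraph{Mathematical biology parallels.} The split into amplitude and profile is modeled on the classical relation between Lotka--Volterra and replicator equations \cite{HS}. There, a uniform input cancels exactly from the profile equation. In a TLN it does not, and the square-root law controls the error. The population version resembles balanced networks, whose rates follow their input quickly and linearly \cite{vVS}. Decompositions of attractors along modules are also known for Boolean networks \cite{Kad}, where the modules are joined without feedback.

\paragraph{Open questions.} First, when several local attractors are periodic, we do not know whether their phases lock or drift at finite $K$. Second, for gCTLN cyclic unions with $N=3$, the estimate in the proof of Theorem~\ref{thm:fail} gives exactly the critical order $K^{-2}$. This case includes the original six-neuron \emph{Clione} model and is not decided here. Third, Lemma~\ref{lem:persist} reduces composition in any low-rank gluing to a lower bound on the masses. It would be useful to characterize the architectures, beyond rank-1 and cyclic gluings, for which this bound holds.

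\end{document}
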